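# Fair Hiring at a Common Wage: How Many Skills Does It Take to Escape the Impossibility of Group Fairness?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hiring rule changes the skills of the people who face it, and this can be used to satisfy demographic parity, separation and sufficiency at once. We ask how much inequality between groups can be absorbed in this way when workers have $d$ improvable skills, every hire earns the same wage, and the firm still hires on merit. For small wages we find the sharp threshold, for any number of groups that differ in both skill and cost of effort. The threshold is given by an extremal problem for sphere coverings of $\mathbb R^d$, which we solve asymptotically. If the firm hires at most half of the population, absorbing a cost ratio $\rho$ takes $(2+o(1))\rho\ln\rho$ skills.

## 1 Introduction

Rules for hiring, admission and lending shape the efforts of those who apply. When base rates are fixed and unequal, the standard group fairness criteria conflict [1, 9]. When people respond to the rule, base rates are no longer fixed. Somerstep, Ritov and Sun [17] showed that one policy can then equalize base rates and satisfy demographic parity, separation and sufficiency together. They explain this by the flexibility that comes from workers having many skills.

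Their theorem does not say how much an extra skill is worth. It applies in the same dimension whether one group's cost of effort is twice the other's or a thousand times larger. It rewards workers with an unbounded linear score, uses skills that no effort can change, and places no condition on who is hired. We keep their Gaussian skills and quadratic costs, make every skill improvable, and reward workers with a wage, as in their labor market example. We then ask: *how large a disparity can $d$ skills absorb, if the firm must still hire the best workers?* We give three results.

1. We find a sharp criterion for fair hiring on merit at small wages. It covers any number of groups, with skill and cost disparities present together. The construction is deterministic and exactly fair. The converse holds for all randomized rules and all lotteries over them.
2. We show that the largest cost ratio that can be absorbed is $(1+o(1))\,d/(2\ln d)$ when at most half of the population is hired. For very selective firms it tends to $3/2$ with one skill and to $12/7$ with two.
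3. We give bounds at a fixed wage whose constants do not depend on $d$.

The proofs also show how fairness is achieved. The firm must make advantaged hires spend part of their wage on effort that does not raise their productivity. Additional skills let it waste a larger part.

### 1.1 Related Work

The closest work is [17]. Its feasibility theorem treats two groups and one form of disparity at a time, and leaves the combination open. Penn and Patty [12] equalize confusion matrices in a binary-action model by giving the groups different stakes, and show that equal stakes can conflict with this goal. Our stakes are equal. We determine how far the shape of the acceptance set alone can imitate unequal stakes.

Our workers follow the strategic classification model of Hardt et al. [6], with effort that changes outcomes as in [16]. Unequal costs of effort were studied in [8, 10]. The use of wasteful effort as a design tool goes back to work on ordeals [11] and money burning [7]. Working with the agent's convex indirect utility and integrating by parts is standard in multidimensional screening [13]. Here the firm has no separate ordeal to impose, so geometry limits how much it can burn.

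Our covering estimates use the Delaunay simplex method of Coxeter, Few and Rogers [4] and the thin coverings of Rogers [14]. Moments of inertia of Delaunay simplices were used by Ryshkov and Delone (see [15]). For a lattice, the mean squared quantization error is known to be at most $d/(d+2)$ times the squared covering radius [5]. Theorem 4.1 shows that the best factor is $1-(2+o(1))\ln d/d$. Its explicit part is a direct use of the simplex method, and the same harmonic-number expression occurs in Conway and Sloane's conjectured quantizer bound [2]. Our application also needs a directional version, which requires a concentration estimate on arbitrary simplices.

## 2 Group fairness at a common wage

**Example 2.1 (Labor market with $d$ skills).** There are finitely many groups $g$, each with a fixed positive share of the population. A worker in group $g$ has skills $X\sim N(\mu_g,I_d)$. A *policy* gives each group an upper semicontinuous hiring probability $f_g:\mathbb R^d\to[0,1]$. At wage $w>0$, the worker moves to
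$$X'\in\arg\max_y\ \Big[\,w f_g(y)-\frac{c_g}{2}|y-X|^2\Big].$$
Given $X'$ and $g$, the decision $\hat Y\sim\mathrm{Ber}[f_g(X')]$ and the productivity $Y'\sim\mathrm{Ber}[\sigma(\beta^TX')]$ are independent. Here $\sigma$ is the logistic function and $\beta\ne0$. As in [17, Appendix A], the firm may also use a *lottery*: it draws one of finitely many policies, and workers respond to the draw.

Rotate so that $\beta=Be_1$ with $B>0$, and put $h(t)=\sigma(Bt)$. We call $X_1$ the worker's *merit*. Policies may depend on the group, so we can translate the other coordinates and assume that $\mu_g$ is a multiple of $e_1$.

**Definition 2.2 (Fairness and mismatch).** A policy or lottery is *fair* if $(Y',\hat Y)$ is independent of the group. For a merit cutoff $\tau\in\mathbb R$, its *mismatch* is $\max_g\varepsilon_g$, where
$$\varepsilon_g=\mathbb P\big(\hat Y\neq \mathbf 1\{X_1>\tau\}\mid g\big).$$

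Fairness is equality of treatment together with equality of responses [17, Proposition 2.6]. It gives demographic parity, separation, sufficiency, and equal base rates $\pi_g=\mathbb P(Y'=1\mid g)$.

### 2.1 Base rates follow surplus

Fix a group. Let $r=r_g=\sqrt{2w/c_g}$ be the farthest a worker would move for the wage. For a worker who moves from $x$ to $x'$, put
$$v(x)=\max_y\big[f_g(y)-|y-x|^2/r^2\big],\qquad a(x)=\frac{x'-x}{r},\qquad p(x)=f_g(x').$$
Thus $v\in[0,1]$ is the worker's surplus and $|a|^2\le 1$ is the cost of effort, both as fractions of the wage. The function $v+|x|^2/r^2$ is a supremum of affine functions and has $2x'/r^2$ as a subgradient. Hence the response is unique almost everywhere, and
$$\nabla v=2a/r\ \text{ a.e.},\qquad p=v+|a|^2,\qquad \partial_i^2v\ge-2/r^2\ \text{ as distributions.}\tag{2.1}$$

Let $\varphi$ be the standard normal density and $\nu=N(0,I_d)$. Define
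$$k(t)=th'(t)-h''(t),\qquad \gamma(t)=-\frac{h''(t)}{k(t)}=\frac{B\tanh(Bt/2)}{t+B\tanh(Bt/2)}.$$
The function $k$ is bounded and has the sign of $t$. The function $\gamma$ extends continuously to $0$ and takes values in $(0,1)$. Put
$$J=\int h'\varphi,\qquad K=\int_\tau^\infty k\varphi=h'(\tau)\varphi(\tau).$$

**Lemma 2.3.** *Every policy satisfies*
$$\pi_g=\mathbb E[h(X_1)\mid g]+\frac{w}{c_g}\big(R_g+O(r_g+|\mu_g|)\big),\qquad R_g=\int k(x_1)\big(v-\gamma(x_1)a_1^2\big)\,d\nu,$$
*with a constant that depends only on $B$.*

So a small wage moves base rates by $O(w)$, and only skill gaps of that order can be closed. We therefore take $\mu_g=m_gwe_1$, with $m_g$ and $c_g$ fixed as $w\to0$. Then
$$\pi_g=\tfrac12+w\,(m_gJ+R_g/c_g)+O(w^{3/2}).\tag{2.2}$$

### 2.2 A covering constant

Under a plain threshold rule, almost every hire keeps the whole wage. For $\tau\ge0$, the firm can lower a group's base rate without changing who is hired by lowering the surplus of its hires. With one skill, it can accept only the points of a grid with spacing $2r$. Every worker in range can reach the grid, and on average spends a third of the wage doing so. In general, the balls of radius $r$ around the accepted points must cover the workers to be hired.

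**Definition 2.4.** A *cover* is a closed set $Z\subseteq\mathbb R^d$ that is invariant under a full-rank lattice and lies within distance $1$ of every point. Let $a(x)$ be the vector from $x$ to its nearest point in $Z$, and let $v=1-|a|^2$. Writing $\langle\cdot\rangle$ for the mean over a period, set
$$\kappa_d(\gamma)=\inf_Z\ \langle v-\gamma a_1^2\rangle,\qquad 0\le\gamma\le1.$$

These $v$ and $a$ describe the response to $f=\mathbf 1_Z$ when $r=1$. The function $\kappa_d$ is 1-Lipschitz, and Theorem 4.1 shows that $0<\kappa_d\le2/3$.

## 3 Feasibility of fair hiring on merit

Define
$$K_d^-=\int_\tau^\infty\min\{k(t),\,k(t)\kappa_d(\gamma(t))\}\,\varphi(t)\,dt,$$
and define $K_d^+$ in the same way with a maximum. Give each group the interval
$$I_g=\big[\,m_gJ+K_d^-/c_g,\ \ m_gJ+K_d^+/c_g\,\big].$$

### 3.1 Impossibility Results

**Theorem 3.1.** *Suppose that the intervals $I_g$ have no common point. Then there is $\eta>0$ such that, for all sufficiently small $w$, every policy or lottery with mismatch at most $\eta$ leaves a gap of at least $\eta w$ between the base rates of two groups.*

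A plain threshold rule leaves gaps of size $O(w)$. So the theorem also rules out shrinking those gaps by more than a constant factor.

### 3.2 Feasibility of Equality of Treatment and Responses

**Theorem 3.2.** *Suppose that the interiors of the intervals $I_g$ have a common point. Then, for all sufficiently small $w$, there is a deterministic fair policy with mismatch $O(w)$. If all $m_g=0$, its mismatch is zero.*

When $\tau\ge0$ we have $K_d^+=K$, and we define the *critical cost ratio* $\rho_d=K/K_d^-$.

**Corollary 3.3.** *Let $\tau\ge0$, and consider two groups with $m_A\ge m_D$ and $c_A\le c_D$. Theorem 3.2 applies if*
$$(m_A-m_D)\,J<K\Big(\frac1{c_D}-\frac1{\rho_d\,c_A}\Big),$$
*and Theorem 3.1 applies under the opposite strict inequality. For groups of equal skill, the threshold is $c_D/c_A=\rho_d$.*

*When $\tau=0$, the increase in the optimal misclassification rate caused by requiring fairness tends to zero with $w$ in the first case. It stays bounded away from zero in the second.*

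### 3.3 Bounds at a fixed wage

In the preceding results, how small the wage must be may depend on $d$. The next result is uniform in $d$.

**Theorem 3.4.** *Let $\tau\ge0$, $\mu_A=\mu_D=0$ and $\rho=c_D/c_A\ge1$. There is $C=C(B,\tau)$ such that the following hold for all dimensions, wages and costs.*

1. *If $1/\rho\ge\kappa_d(0)+Cr_A$, there is a deterministic fair policy with zero mismatch in which group $D$ faces a plain threshold.*
2. *Every policy or lottery with equal base rates satisfies*
$$\frac1\rho\ \ge\ \frac1{d+2}-C\big(\text{mismatch}+r_A\big).$$

## 4 The number of skills required

Let $H_n=1+\frac12+\dots+\frac1n$.

**Theorem 4.1.**

1. *The constant $\kappa_d(\gamma)$ is nonincreasing in $d$, and $(1-\gamma/2)\,\kappa_d(0)\le\kappa_d(\gamma)\le\kappa_d(0)$.*
2. *We have $\kappa_d(0)\ge(2H_{d+2}-3)/d$. Equality holds for $d=1,2$, so $\kappa_1(0)=2/3$ and $\kappa_2(0)=7/12$.*
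3. *As $d\to\infty$, uniformly in $\gamma\in[0,1]$,*
$$\kappa_d(\gamma)=(2+o(1))\frac{\ln d}{d}.$$

For $\tau\ge0$, the number $1/\rho_d$ is a weighted average of $\kappa_d(\gamma(t))$ over $t>\tau$. Also $\gamma(t)\le B/t$. This gives the answer to our question.

**Corollary 4.2.** *For $\tau\ge0$ we have $1/\kappa_d(0)\le\rho_d\le2/\kappa_d(0)$, and*
$$\rho_d=(1+o(1))\frac{d}{2\ln d}.$$
*As $\rho\to\infty$, the least $d$ with $\rho_d>\rho$ is $(2+o(1))\rho\ln\rho$. For fixed $d$, $\rho_d\to1/\kappa_d(0)$ as $\tau\to\infty$.*

The last limit is $3/2$ for one skill and $12/7$ for two. For three skills, the body-centered cubic lattice has squared covering radius $5/16$ and mean squared error $19/128$ [3]. Hence $47/90\le\kappa_3(0)\le21/40$, and the limit lies between $1.904$ and $1.915$. A very selective firm therefore cannot absorb a factor of two in costs with three skills.

## 5 Summary and discussion

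The intuition of [17] that more skills make fairness easier has a precise form at a common wage. For a firm that hires at most half of the population, no fixed number of skills handles every disparity. Less selective firms are different. If $\tau<0$, then $K_d^-<0<K_d^+$ for large $d$, so one dimension handles every cost ratio between equally skilled groups.

The waste in our construction cannot be avoided. Take $\tau\ge0$, $\mu_A=\mu_D=0$, and policies with equal base rates whose mismatch vanishes as $w\to0$. Then (2.2) gives $R_A\le K/\rho+o(1)$. Since $v-\gamma a_1^2\ge p-2|a|^2$,
$$\frac1K\int_{x_1>\tau}k\,|a|^2\,d\nu\ \ge\ \frac12\Big(1-\frac1\rho\Big)-o(1)\qquad\text{in group }A.$$
So advantaged hires must spend a fixed share of their wage on effort, although a plain threshold makes them spend a vanishing share. The unequal stakes of [12] reappear as unequal effort, which an audit of wages and confusion matrices would not detect.

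Our sharp threshold concerns small wages and vanishing mismatch. We do not decide the case in which the intervals only touch, and the constant $\eta$ in Theorem 3.1 is not explicit. At a fixed wage, the leading terms of our two bounds differ by a logarithmic factor. Like [17], we assume that the firm knows how workers respond.

## A Section 2 and Section 3 Proofs

We use two standard facts. If finite convex functions converge pointwise, their gradients converge almost everywhere. The gradient of a Lipschitz function vanishes almost everywhere on each of its level sets.

### A.1 Proof of Lemma 2.3

Since $|a_1|\le1$ and $h'''$ is bounded, Taylor's formula and (2.1) give
$$h(x_1+ra_1)-h(x_1)=\frac{r^2}{2}\big(h'\,\partial_1v+h''a_1^2\big)+O(r^3).$$
Gaussian integration by parts gives $\mathbb E[h'\partial_1v]=\mathbb E[kv]+O(|\mu_g|)$. The integrands are bounded, so replacing $N(\mu_g,I)$ by $\nu$ costs a further $O(|\mu_g|)$. Finally, $h''=-\gamma k$ and $r^2/2=w/c_g$. ∎

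### A.2 Proof of Theorem 3.1

We first show that a policy that hires almost everyone in a large cube cannot do much better there than a cover.

**Lemma A.1.** *Let $r=1$. For each $\delta>0$ there are $L$ and $C_\delta$ such that, for every policy, every axis-parallel cube $Q$ of side $L$, and every $\gamma\in[0,1]$,*
$$\operatorname{avg}_Q(v-\gamma a_1^2)\ \ge\ \kappa_d(\gamma)-\delta-C_\delta\operatorname{avg}_Q(1-p).$$

*Proof.* Choose $L$ so that the points within distance $1$ of $\partial Q$ make up at most a fraction $\delta/4$ of $Q$. By translation we may fix $Q$. Suppose that for each $n$ some policy and some $\gamma_n$ violate the inequality with $C_\delta=n$. Then $\operatorname{avg}_Q(1-p_n)\le2/n$.

The functions $v_n$ are bounded and 2-Lipschitz, and $v_n+|x|^2$ is convex. Along a subsequence, $\gamma_n\to\gamma$, $v_n\to v\ge0$ locally uniformly, and $a_n\to a=\nabla v/2$ almost everywhere. Therefore
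$$v+|a|^2=1\ \text{ a.e. on }Q,\qquad \operatorname{avg}_Q(v-\gamma a_1^2)\le\kappa_d(\gamma)-\delta.$$

Let $x\in Q$ be a point of differentiability at which $v+|a|^2=1$, and let $y=x+a(x)$. The tangent inequality for $v+|\cdot|^2$ at $x$ reads
$$v(z)\ge1-|z-y|^2\quad\text{for all }z,$$
with equality at $z=x$. Let $Z_0$ be the closure of the set of these points $y$. Then $v=1-\operatorname{dist}(\cdot,Z_0)^2$ almost everywhere on $Q$, and so everywhere on $Q$ by continuity. In particular, every point of $Q$ is within distance $1$ of $Z_0$.

Extend $(Z_0\cap Q)\cup\partial Q$ periodically. The result is a cover whose surplus equals $v$ at the points of $Q$ farther than $1$ from $\partial Q$. On the remaining points, the two integrands differ by at most $2$. This cover has value at most $\kappa_d(\gamma)-\delta/2$, a contradiction. ∎

Now fix a group and $\delta>0$, and tile $\mathbb R^d$ by cubes of side $Lr$. In the integral $R_g$, replace $k$, $\gamma$ and the density of $\nu$ by their values at the center of each cube. As $w\to0$, the error is $o(1)$ uniformly over policies, because $v$ and $|a|$ are at most $1$. The cubes that meet $\{x_1=\tau\}$ also contribute $o(1)$.

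Below this hyperplane, use $|v-\gamma a_1^2|\le p$. On each cube above it, the average of $v-\gamma a_1^2$ is at most $1$, and Lemma A.1 bounds it from below after rescaling. Since $\varepsilon_g=\int|p-\mathbf 1\{x_1>\tau\}|\,d\nu+O(w)$, we obtain
$$\operatorname{dist}\big(R_g,[K_d^-,K_d^+]\big)\le\|k\|_\infty\big(\delta+(1+C_\delta)\varepsilon_g\big)+o(1).$$
Distance to an interval is convex, so this also holds after averaging over a lottery.

Intervals with no common point include two that are disjoint. Let $3\eta_0$ be the distance between these two. Choose $\delta$ small and then $\eta\le\eta_0$ small. By (2.2), for small $w$ and mismatch at most $\eta$, each $(\pi_g-\frac12)/w$ lies within $\eta_0$ of $I_g$. The two base rates then differ by at least $\eta_0w$. ∎

### A.3 Proof of Theorem 3.2

The law of $(Y',\hat Y)$ is determined by $\mathbb P(\hat Y=0)$, $\mathbb P(\hat Y=0,Y'=1)$ and the base rate. We match the first two by choosing whom to reject, and then adjust the third.

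**Step 1: the rejected workers.** Let $P_g=N(m_gw,1)$, and let $g_0$ maximize $m_g$. Put
$$\alpha=P_{g_0}(-\infty,\tau),\qquad b=\int_{-\infty}^\tau h\,dP_{g_0}.$$
For $s$ in a small fixed interval $[0,s_0]$, define
$$N_g(s)=(-\infty,\tau_g(s))\cup(\tau+1,\tau+1+s),$$
where $\tau_g(s)\le\tau$ is chosen so that $P_g(N_g(s))=\alpha$.

We have $\tau_g(0)=\tau-(m_{g_0}-m_g)w$. Since $h$ is increasing, $\int_{N_g(0)}h\,dP_g$ lies in $[b-O(w),b]$. The derivative of $\int_{N_g(s)}h\,dP_g$ in $s$ is
$$\big(h(\tau+1+s)-h(\tau_g(s))\big)\,\varphi(\tau+1+s-m_gw),$$
which is bounded below by a positive constant. So the integral equals $b$ at some $s=O(w)$. Call the resulting set $N_g$. It differs from $(-\infty,\tau)$ by a set of measure $O(w)$, and equals it if all $m_g=0$.

**Step 2: the rules that reject them.** Let $F=\{y:\operatorname{dist}(y_1,N_g)\ge r\}$. For small $w$, this is a half-space or the union of a slab and a half-space, and it lies in $\{y_1>\tau\}$. Call a closed set $Z$ *admissible* if $\partial F\subseteq Z\subseteq F$ and every point of $F$ is within distance $r$ of $Z$.

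Consider $f_g=\mathbf 1_Z$ with $Z$ admissible. A worker with $x_1\in N_g$ is farther than $r$ from $Z$, so does not move and is rejected. Every other worker is within distance $r$ of $Z$. The set $\{\operatorname{dist}(\cdot,Z)=r\}$ is null, because the distance has gradient of norm one almost everywhere off $Z$. So almost all of these workers are hired. In every group, therefore,
$$\mathbb P(\hat Y=0\mid g)=\alpha,\qquad\mathbb P(\hat Y=0,Y'=1\mid g)=b.$$

**Step 3: their base rates form an interval.** The admissible sets
$$Z_s=\{y\in F:\operatorname{dist}(y,Z)\le s\},\qquad0\le s\le r,$$
join $Z$ to $F$. Since $\partial F\subseteq Z$, the segment from a point of $F$ to its nearest point in $Z$ stays in $F$. Hence $s\mapsto Z_s$ is 1-Lipschitz in Hausdorff distance. Along any convergent sequence of values of $s$, the surplus converges uniformly, so the responses converge almost everywhere. By dominated convergence, the base rate is continuous in $s$.

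**Step 4: the ends of the interval.** Fix $\delta>0$, and split $\{x_1>\tau\}$ into finitely many slabs. Let the last, unbounded slab have $\nu$-measure less than $\delta$. On each of the others, let $k$ have constant sign and let $\gamma$ vary by less than $\delta$.

On each slab of finite width where $k>0$, choose a cover that is within $\delta$ of optimal for one of the values of $\gamma$ there. Scale it by $r$ and keep the part inside the slab. On every other slab keep all points, so that $v=1$ and $a=0$. Add the hyperplanes between slabs, intersect with $F$, and add $\partial F$.

This set is admissible. Indeed, a closed ball of radius $r$ centered in $F$ either meets $\partial F$ or lies inside $F$. In the second case it meets a separating hyperplane or lies inside one slab, where it meets the points we kept.

Apart from a set of measure $O(r)$, workers above $\tau$ respond exactly as they would to the periodic set chosen for their slab, and workers below $\tau$ have $v=0$ and $a=0$. A bounded periodic function of $x/r$ converges weakly to its mean as $r\to0$. Hence
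$$R_g=K_d^-+O(\delta)+o(1).$$
Placing the covers on the slabs where $k<0$ instead gives $R_g=K_d^++O(\delta)+o(1)$.

Let $\ell$ be interior to every $I_g$. For small $\delta$ and then small $w$, (2.2) and Step 3 give each group an admissible set with base rate exactly $\frac12+w\ell$. By Step 2, the resulting policy is fair and has the stated mismatch. ∎

### A.4 Proof of Corollary 3.3

We always have $\min I_D<\max I_A$, and the displayed inequality says that $\min I_A<\max I_D$. This proves the first claim. For the second, every policy satisfies
$$\mathbb P(\hat Y\ne Y'\mid g)=\mathbb E\min(h,1-h)+\mathbb E\Big[|2h-1|\,\big|p-\mathbf 1\{X_1>0\}\big|\Big]+O(r),$$
where $h=h(X_1)$. The middle term is zero for the rule $\mathbf 1\{y_1\ge r\}$, and is always at most $\varepsilon_g$. Since $|2h-1|$ is bounded below outside any neighborhood of $0$, this term is bounded away from zero when $\varepsilon_g\ge\eta$. The same holds for lotteries by averaging. Now apply Theorems 3.1 and 3.2. ∎

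### A.5 Proof of Theorem 3.4

Write $r=r_A\ge r_D$. All implied constants depend only on $B$ and $\tau$.

**Part 1.** Give group $D$ the acceptance set $\{y_1\ge\tau+r_D\}$. It hires exactly the workers above $\tau$, and Lemma 2.3 gives
$$\pi_D=\tfrac12+\frac{w}{c_A}\big(K/\rho+O(r)\big).$$
For group $A$, use Steps 2 and 3 above with $F=\{y_1\ge\tau+r\}$. The choice $Z=F$ gives $\pi_A\ge\pi_D$, because $r\ge r_D$.

Next take a cover $Z_0$ with $\langle v\rangle\le\kappa_d(0)+r$, and consider the admissible sets $\partial F\cup(F\cap r(Z_0+\xi))$. Workers with $x_1>\tau+2r$ respond as they would to $r(Z_0+\xi)$. Averaging $\xi$ over a period shows that some shift has $R_A\le K\kappa_d(0)+O(r)$. For large enough $C$, the hypothesis gives $\pi_A\le\pi_D$ for this shift. Step 3 then gives an admissible set with $\pi_A=\pi_D$.

**Part 2.** Let $\omega(x)$ be $\max(k(x_1),0)$ times the density of $\nu$. Then $\int|\partial_1\omega|=O(1)$ and $\int|\nabla\omega|=O(\sqrt d)$. In group $A$, test $\partial_i^2v\ge-2/r^2$ against the nonnegative, rapidly decaying Lipschitz function $v\omega$. This gives
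$$\int a_i^2\,\omega\le\frac12\int v\,\omega-\frac r2\int v\,a_i\,\partial_i\omega.$$
Summing over $i$ and using $p=v+|a|^2$,
$$\int p\,\omega\le\frac{d+2}{2}\int v\,\omega+O(r\sqrt d).$$
Combining this with the case $i=1$,
$$\int(v-a_1^2)\,\omega\ \ge\ \frac12\int v\,\omega-O(r)\ \ge\ \frac1{d+2}\int p\,\omega-O(r).$$

We have $\int p\,\omega\ge K-O(\varepsilon_A)$. The region $x_1<0$ contributes $O(\varepsilon_A)$ to $R_A$, since $|v-\gamma a_1^2|\le p$. Hence $R_A\ge K/(d+2)-O(\varepsilon_A+r)$. The bound $|v-\gamma a_1^2|\le p$ also gives $R_D\le K+O(\varepsilon_D)$. Both inequalities survive averaging over a lottery. By Lemma 2.3, equal base rates force $R_A=R_D/\rho+O(r)$, and the claim follows. ∎

## B Section 4 Proofs

### B.1 Proof of Theorem 4.1, part 1

Every cover satisfies, for all $s\ge0$,
$$\langle a_1^2\,\mathbf 1_{v>s}\rangle\le\tfrac12\langle(v-s)_+\rangle,\qquad \langle|a_1|^3\,\mathbf 1_{v\le s}\rangle\le s\,\langle|a_1|\rangle.\tag{B.1}$$
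To see this, first let $v\ge0$ be smooth and periodic with $v_{11}\ge-2$, where subscripts denote derivatives. Integration by parts gives
$$\langle v_1^2\mathbf 1_{v>s}\rangle=-\langle(v-s)_+v_{11}\rangle\le2\langle(v-s)_+\rangle,$$
$$\langle|v_1|^3\mathbf 1_{v\le s}\rangle=-2\langle\min(v,s)\,|v_1|\,v_{11}\rangle\le4s\langle|v_1|\rangle.$$
For a cover, apply these to mollifications of $v$ and use dominated convergence. The level set $\{v=s\}$ contributes nothing in the limit, because $v_1=0$ almost everywhere on it. Substituting $v_1=2a_1$ gives (B.1).

Taking $s=0$ gives $\langle a_1^2\rangle\le\frac12\langle v\rangle$, which proves the two-sided bound. Monotonicity in $d$ follows by replacing $Z$ with $Z\times\mathbb R$. ∎

### B.2 Proof of Theorem 4.1, part 2

It suffices to consider locally finite covers. Indeed, take a periodic, locally finite $\delta$-net of a given cover and shrink it by the factor $1+\delta$. The result is a cover. As $\delta\to0$, its value converges to that of the original, by convergence of the gradients of the convex functions $|x|^2-\operatorname{dist}^2$.

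Each Delaunay cell of a locally finite cover is inscribed in an empty sphere, whose radius is at most $1$. Triangulate the cells periodically without adding vertices. A mean over a period is then a weighted average of means over simplices, each of which lies in a unit ball and has its vertices in $Z$.

Fix such a simplex, with $n=d+1$ vertices $z_1,\dots,z_n$, and put the origin at its centroid. Then
$$\sum_iz_i=0,\qquad S:=\frac1n\sum_i|z_i|^2\le1,\qquad|z_i|\le2.$$
A uniform point of the simplex is $x=\sum_i\lambda_iz_i$, where $\lambda_i=E_i/T$, the $E_i$ are independent standard exponentials, and $T=\sum_iE_i$. From $\mathbb E\lambda_i\lambda_j=(1+\delta_{ij})/(n(n+1))$ we get $\mathbb E|x|^2=S/(n+1)$.

Let $I$ be the index of the largest $\lambda_i$. We have $\mathbb E\lambda_I=H_n/n$, because $\mathbb E\max_iE_i=H_n$ and $\lambda$ is independent of $T$. By symmetry,
$$\mathbb E[x\mid I=i]=\Big(\frac{H_n}{n}-\frac{1-H_n/n}{n-1}\Big)z_i=\frac{H_n-1}{n-1}\,z_i.$$
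Therefore
$$\mathbb E|x-z_I|^2=S\Big(1+\frac1{n+1}-\frac{2(H_n-1)}{n-1}\Big)\le1-\frac{2H_{d+2}-3}{d}.$$
Since $v(x)\ge1-|x-z_I|^2$, the bound follows. For $2\mathbb Z$, and for the triangular lattice with covering radius $1$, we have $S=1$ and $z_I$ is the nearest lattice point. So equality holds for $d=1,2$. ∎

### B.3 Proof of Theorem 4.1, part 3

**Upper bound.** Rogers [14] proved that there are lattice coverings of $\mathbb R^d$ by unit balls with density $\vartheta\le d(\ln d)^{O(1)}$. For such a lattice, the fraction of space where $|a|^2\le s$ is at most $\vartheta s^{d/2}$. Hence
$$\kappa_d(\gamma)\le\langle v\rangle\le\int_0^1\min(1,\vartheta s^{d/2})\,ds\le\frac{2\ln\vartheta+2}{d}=(2+o(1))\frac{\ln d}{d}.$$

**Lower bound.** Parts 1 and 2 give the lower bound up to a factor of two. To remove that factor, we show that the surplus is large at most points, and not only on average.

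**Lemma B.1.** *Fix $\eta\in(0,1/4)$, and let $n=d+1$ and $s=(2-8\eta)\ln n/n$. The fraction of space where $v\le s$ tends to zero as $d\to\infty$, uniformly over locally finite covers.*

*Proof.* Work in one simplex, with the notation of B.2. Recall that $\mathbb E|x|^2\le1/n$. If some $|z_i|^2<1-\eta$, then $v(x)\ge\eta-2|x|-|x|^2$, which exceeds $s$ with probability tending to one. So assume that $|z_i|^2\ge1-\eta$ for all $i$.

By the law of large numbers and Markov's inequality, it is enough to bound the probability of
$$\mathcal E=\{v(x)\le s,\ \ T\le(1+\eta)n,\ \ T|x|^2\le\eta\ln n\}.$$
Define linear forms in the exponentials by
$$\ell_i=T\big(1-|x-z_i|^2+|x|^2\big)=\sum_jg_{ij}E_j,\qquad g_{ij}=1-|z_i|^2+2z_i\cdot z_j.$$
Then $\sum_i\ell_i=Tn(1-S)\ge0$ and $2-\eta\le g_{ii}\le5$. On $\mathcal E$, every $\ell_i$ is at most $(2-5\eta)\ln n$.

Let $\ell_i^\circ=\ell_i-g_{ii}E_i$, which does not depend on $E_i$. Put
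$$U_i=\mathbf 1\{\ell_i^\circ\ge-\eta\ln n\},\qquad\chi_i=\mathbf 1\{E_i>(1-\eta)\ln n\},\qquad q=\mathbb E\chi_i=n^{\eta-1}.$$
If $U_i\chi_i=1$, then $\ell_i>(2-4\eta)\ln n$. So all the products $U_i\chi_i$ vanish on $\mathcal E$. On $\mathcal E$ we also have
$$-10n\le-5T\le\sum_i\ell_i^\circ\le2\ln n\sum_iU_i-\eta\ln n\Big(n-\sum_iU_i\Big),$$
which gives $\sum_iU_i\ge\eta n/3$ for large $n$. Therefore
$$W:=\sum_iU_i(\chi_i-q)\le-\eta nq/3\qquad\text{on }\mathcal E.$$

We now bound $\mathbb EW^2$. The diagonal terms sum to at most $nq$. For $i\ne j$, condition on all the exponentials except $E_i$ and $E_j$. Then $U_i(\chi_j-q)$ depends only on $E_j$, and $U_j(\chi_i-q)$ depends only on $E_i$. Let $b_{ij}$ and $b_{ji}$ be their conditional means. The $(i,j)$ term of $\mathbb EW^2$ equals $\mathbb E[b_{ij}b_{ji}]$, and $|b_{ji}|\le q$.

The quantity $b_{ij}$ is the covariance of two monotone functions of $E_j$. It is nonnegative if $g_{ij}\ge0$ and nonpositive otherwise, whatever the conditioning. Thus $\mathbb E|b_{ij}|=|\mathbb E[U_i(\chi_j-q)]|$. The variables $\chi_j-q$ are orthogonal and have variance at most $q$. By the Bessel and Cauchy–Schwarz inequalities,
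$$\sum_{j\ne i}\mathbb E|b_{ij}|\le\sqrt{nq}.$$
Hence $\mathbb EW^2\le nq+(nq)^{3/2}$. Since $nq=n^\eta$, Markov's inequality gives $\mathbb P(\mathcal E)\le18\eta^{-2}n^{-\eta/2}$. ∎

Now take any locally finite cover and $s$ as in the lemma. Let $\zeta=\langle\mathbf 1_{v\le s}\rangle$ and $\Delta=\langle(v-s)_+\rangle$. Then
$$s(1-\zeta)+\Delta\le\langle v\rangle\le s+\Delta.$$
By Hölder's inequality, (B.1), and $\langle|a_1|\rangle\le\langle v\rangle^{1/2}$,
$$\langle a_1^2\mathbf 1_{v\le s}\rangle\le s^{2/3}\langle v\rangle^{1/3}\zeta^{1/3}\le(s+\Delta)\,\zeta^{1/3}.$$
Also $\langle a_1^2\mathbf 1_{v>s}\rangle\le\Delta/2$ by (B.1). For every $\gamma\in[0,1]$ it follows that
$$\langle v-\gamma a_1^2\rangle\ \ge\ s\big(1-\zeta-\zeta^{1/3}\big)+\Delta\big(\tfrac12-\zeta^{1/3}\big).$$
By Lemma B.1, $\zeta\to0$ uniformly over these covers. So $\kappa_d(\gamma)\ge(2-8\eta-o(1))\ln d/d$, and letting $\eta\to0$ completes the proof. ∎
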